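\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Hx}{H^{\times}}
\newcommand{\one}{\mathbf{1}}

\title{Under Gap-ETH, the Classical Capacity of a Quantum Channel\\
Cannot Be Efficiently Approximated to Within $o(\log N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical capacity of a quantum channel with input dimension $N$ lies
between $0$ and $\log N$. Assuming the gap exponential time hypothesis
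(Gap-ETH), we show that no polynomial time algorithm computes it from the
matrices of the channel with additive error $o(\log N)$. In fact, for no
function $g(N)\to0$ can such an algorithm distinguish capacity at least
$g(N)\log N$ from capacity at most $N^{-g(N)}$. Under the ordinary
exponential time hypothesis (ETH) the same holds for
$g(N)=(\log\log N)^{-a}$ with some constant $a$. We also bound the running
time in terms of the accuracy. For every $s<2$, ETH rules out constant error
in time $N^{(\log N)^s}$, and Gap-ETH rules out error $\delta\log N$ in time
$N^{\delta^{-s}}$ for all small $\delta$. Earlier reductions reach errors up
to about $\sqrt{\log N}$ and, for constant error, exponents $s<1$. Both
hypotheses are used in their randomized form. The results hold already for
measurement channels, whose classical capacity equals the Holevo capacity.
\end{abstract}

\section{Introduction}

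A sender and a receiver who know their channel completely would like to know
how much information it can carry. For a classical channel the answer is the
value of a convex program. The same is true for a classical-quantum channel,
and efficient algorithms are available \cite{SSMR,RISB}. If the input is
quantum, the sender must also choose the signal states. Even without
entanglement between channel uses this leads to a non-convex problem, whose
value is the \emph{Holevo capacity} \cite{Holevo,SW}.

Sutter, Sutter, Mohajerin Esfahani and Renner \cite{SSMR} reduced the
approximation of the Holevo capacity to an integration over all pure input
states. They obtained polynomial running time for families of channels whose
outputs depend very weakly on the input. For general channels there are
semidefinite upper bounds \cite{WXD} and lower bounds from local optimization
\cite{ZPGW}. This leaves a basic question: which accuracy can an efficient
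method guarantee for every channel? For input dimension $N$, an error of
$\frac12\log N$ is achieved without looking at the channel.

In this article we show that, under the gap exponential time hypothesis
(Gap-ETH), a polynomial time method can improve on this trivial error by at
most a constant factor. It cannot even recognize an almost useless channel.
For any $g(N)\to0$, it fails to distinguish capacity at least $g(N)\log N$
from capacity at most $N^{-g(N)}$ (Theorem~\ref{thm:main}). Under the
exponential time hypothesis (ETH) this holds with $g(N)$ a fixed negative
power of $\log\log N$.

Our second result concerns slower algorithms (Theorem~\ref{thm:time}). Let
$s<2$. Under ETH, constant error cannot be achieved in time $N^{(\log N)^s}$.
Under Gap-ETH, error $\delta\log N$ cannot be achieved in time
$N^{\delta^{-s}}$ once $\delta$ is small. Both hypotheses are assumed against
randomized algorithms. All our channels are measurements, so the difficulty is
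unrelated to regularization.

Beigi and Shor \cite{BS} proved that the Holevo capacity is
$\mathsf{NP}$-hard to compute with inverse polynomial error. The closest
earlier result is due to Harrow and Montanaro \cite{HM}. Building on
\cite{ABDFS}, they encode a formula of size $n$ in
$\sqrt n\,\mathrm{polylog}(n)$ qubits with a constant gap. Under ETH this
excludes constant error in time $N^{(\log N)^s}$ for $s<1$. Repeating such an
instance $t$ times multiplies both the gap and the number of qubits by $t$.
Against polynomial time algorithms this is useful only for $t\lesssim\sqrt n$,
so it stops at gaps of order $\sqrt{\log N}$; compare the corresponding bound
for the $2\to4$ norm in \cite{BBHKSZ}. Recent hardness and uncomputability
results \cite{BMZ,Xiao} concern the quantum capacity and a zero-error
capacity.

We split the variables of a formula into $k$ blocks of size $b$ and store each
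block in the signs of a vector of dimension $b+1$. Each block is measured in
such a way that these $2^b$ sign vectors minimize the outcome entropy. An
input of nearly minimal total entropy then behaves, after conditioning, like a
classical assignment. Consequently the gap grows linearly in $k$, while
$\log N=O(k\log b)$ is much smaller than the number $kb$ of variables. For the
second result we construct a measurement from heavy-tailed random vectors. It
penalizes deviations from sign vectors by almost $b^{-1/2}$ per block.

Several tools are borrowed. Encoding an assignment in signs goes back at least
to \cite{ABDFS}. The regime of parameters, and the way the two hypotheses
enter, follow Manurangsi's work on densest subgraphs \cite{Man}. Conditioning
on a random set of outcomes is the method of \cite{RT,BH}. We also use a change
of measure as in strong converse proofs \cite{TW}, privacy amplification
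\cite{BBCM}, and Shor's passage from output entropy to capacity \cite{Shor04}.

\medskip
\emph{Notation.}---Logarithms are natural. We write $H(p)$ for the Shannon
entropy, $D(q\|p)$ for the relative entropy and
$\Hx(q,p):=-\sum_yq(y)\log p(y)=H(q)+D(q\|p)$ for the cross entropy. The
Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\one$ is
the identity. A unit vector is identified with the corresponding pure state.
The entrywise real part $\operatorname{Re}\rho$ of a state is again a state.

\medskip
\emph{Structure.}---Section~\ref{sec:prelim} fixes the model and the
hypotheses. Section~\ref{sec:main} proves the bound for polynomial time
algorithms, and Section~\ref{sec:time} relates running time to accuracy.
Section~\ref{sec:concl} states what remains open. The two measurements that act
on a single block are analyzed in the appendices.

\section{Capacity of a Measurement Channel}\label{sec:prelim}

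A measurement $\mathsf E=\{E_y\}$ maps a state $\rho$ to the distribution
$\mathsf E(\rho)=(\tr E_y\rho)_y$. By a \emph{measurement channel} we mean such
a map with input dimension $N$ and $M\le N$ outcomes. It is given by the
matrices $E_y$, whose entries have rational real and imaginary parts with at
most $N$ bits. Such a channel $\Phi$ is entanglement breaking, so its
classical capacity $C(\Phi)$ equals its Holevo capacity \cite{Shor02}:
\[
C(\Phi)=\max_{\{p_i,\rho_i\}}\;H\Big(\sum_ip_i\Phi(\rho_i)\Big)
-\sum_ip_iH(\Phi(\rho_i)).
\]

\begin{lemma}[From entropy to capacity, cf.\ \cite{Shor04}]\label{lem:shift}
From a measurement $\mathsf E$ on $\mathbb C^{N_0}$ with $M$ outcomes one can
compute in polynomial time a measurement channel $\Phi$ with input dimension
$N_0M$ and $C(\Phi)=\log M-\min_\rho H(\mathsf E(\rho))$.
\end{lemma}
\begin{proof}
Label the outcomes by $\mathbb Z_M$ and use the operators
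$\sum_sE_{y-s}\otimes\ket s\bra s$. Every output is a mixture of cyclic shifts
of distributions $\mathsf E(\rho)$, so concavity of $H$ gives the upper bound.
A minimizer $\rho$ together with a uniformly random shift attains it.
\end{proof}

\begin{remark}[Conditioning]\label{rem:cond}
Let $Y=(Y_1,\dots,Y_k)$ be the outcome of $\mathsf E^{\otimes k}$ on an
arbitrary state $\rho$ of $k$ blocks. Given the outcomes $y_S$ on a set $S$ of
blocks, the other blocks are in a state $\rho^{y_S}$. The conditional law of
$Y_j$ for $j\notin S$ is $\mathsf E(\rho_j^{y_S})$, where $\rho_j^{y_S}$ is the
marginal on block $j$. The average of $\rho^{y_S}$ is the marginal of $\rho$
outside $S$. We apply chain rules along a uniformly random order of the blocks.
For $0\le t<k$, the set of the first $t$ blocks is $S_t$ and the next block is
$j_t$. Given $S_t$, the block $j_t$ is uniform outside $S_t$.
\end{remark}

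Throughout, algorithms may be randomized with bounded error. Each theorem says
which of the following hypotheses it needs.

\begin{assumption}[ETH \cite{IPZ}]
For some $\sigma>0$, satisfiability of 3-CNF formulas with $n$ variables cannot
be decided in time $O(2^{\sigma n})$.
\end{assumption}

\begin{assumption}[Gap-ETH \cite{Din16,MR}]
For some $\sigma,\varepsilon>0$, satisfiable 3-CNF formulas with $n$ variables
and $O(n)$ clauses cannot be distinguished in time $O(2^{\sigma n})$ from those
in which every assignment violates an $\varepsilon$ fraction of the clauses.
\end{assumption}

A \emph{gap formula} with parameters $\varepsilon\in(0,1)\cap\mathbb Q$ and
$w\in\mathbb N$ is a 3-CNF formula with $n$ variables and the following
properties. Each clause has three distinct variables, and each variable occurs
in at most $w$ clauses. Either the formula is satisfiable or every assignment
violates at least $\varepsilon n$ clauses. The next statement is the standard
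consequence of occurrence reduction \cite{PY} and, for ETH, of sparsification
\cite{IPZ} and the PCP theorem with length $n\,\mathrm{polylog}(n)$
\cite{Din07}; see also \cite{Man}.

\begin{lemma}[Hardness of gap formulas]\label{lem:gap}
Under Gap-ETH there are $\varepsilon,w$ and $\sigma>0$ such that gap formulas
cannot be decided in time $O(2^{\sigma n})$. Under ETH there are
$\varepsilon,w$ and $a_0\ge1$ such that they cannot be decided in time
$O(2^{n/(\log n)^{a_0}})$.
\end{lemma}

We fix $\varepsilon$ and $w$, and all constants may depend on them. Variables
take values in $\{\pm1\}$. The literal of $x_i$ in a clause $\mathcal C$ is
true if $s_{\mathcal Ci}x_i=1$, where $s_{\mathcal Ci}\in\{\pm1\}$.

\section{Distinguishing Useful from Useless Channels}\label{sec:main}

In this section we build a channel in three steps. It measures every block,
tests the outcomes against the formula, and hashes them.

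\subsection{Measuring a single block}

Let $b\ge2$, $d:=b+1$ and $m:=d(d-1)$. On $\mathbb C^d$, with basis
$\ket0,\dots,\ket b$, consider the measurement $\mathsf A$ with the $m$
operators
\[
A_{ijz}:=\frac1m\Big(\one+\frac z2\big(\ket i\bra j+\ket j\bra i\big)\Big),
\qquad 0\le i<j\le b,\quad z\in\{\pm1\}.
\]
The outcome $(i,j,z)$ has probability $(1+z\operatorname{Re}\rho_{ij})/m$,
which lies between $1/(2m)$ and $3/(2m)$. Hence, for all distributions $q,q'$,
\begin{equation}\label{eq:lip}
|\Hx(q,\mathsf A(\rho))-\Hx(q',\mathsf A(\rho))|\le\|q-q'\|_1 .
\end{equation}
For $x\in\{\pm1\}^b$ put $x_0:=1$, $\phi_x:=d^{-1/2}\sum_{i=0}^bx_i\ket i$ and
$p_x:=\mathsf A(\phi_x)$. The entropy $h:=H(p_x)$ does not depend on $x$.

\begin{lemma}[Sign vectors minimize the entropy]\label{lem:A}
Every state $\rho$ satisfies $H(\mathsf A(\rho))\ge h$, and there is an
$x\in\{\pm1\}^b$ with
\[
\Hx(\mathsf A(\rho),p_x)-h\le56\,d\,\big(H(\mathsf A(\rho))-h\big).
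\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\subsection{Testing the outcomes}

Take a gap formula with $n\ge(2w+1)b$ variables. Color the variables greedily
with $2w+1$ colors so that variables sharing a clause have different colors.
Split each color class into blocks of size $b$, adding unused variables to fill
its last block. This gives $k$ blocks with $n/b\le k\le2n/b$, and each clause
meets three different blocks. We write an assignment as $x=(x^1,\dots,x^k)$.

Let $y=(y_1,\dots,y_k)$ be an outcome of $\mathsf A^{\otimes k}$. If variable
$i$ has position $l\in\{1,\dots,b\}$ in block $j$, set $\xi_i(y):=zdm/2$ when
$y_j=(0,l,z)$, and $\xi_i(y):=0$ otherwise. Under $p_{x^j}$ its mean is $x_i$.
Define
\[
T(y):=\sum_{\mathcal C}\prod_{i\in\mathcal C}
\frac{1-s_{\mathcal Ci}\,\xi_i(y)}2,\qquad
L:=2wbd^9,\qquad\theta:=\frac{\varepsilon}{16wd^9},\qquad
\tau:=\frac{\theta^3}{300d}.
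\]
We say that $y$ is \emph{accepted} if $T(y)\le2\theta kL$.

\begin{lemma}[The test on product distributions]\label{lem:test}
\
\begin{enumerate}
\item[(i)] If $x$ satisfies the formula, then $Y\sim\bigotimes_jp_{x^j}$ is
rejected with probability at most $e^{-2\theta^2k}$.
\item[(ii)] Let the formula be unsatisfiable. Fix any $x$, any set $S$ of at
most $\theta k$ blocks and any outcomes $y_S$. If the other outcomes are drawn
from $\bigotimes_{j\notin S}p_{x^j}$, then the result is accepted with
probability at most $e^{-2\theta^2k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each summand of $T$ has absolute value at most $d^9$, and a block meets at most
$wb$ clauses. So changing one $y_j$ changes $T$ by at most $L$. For independent
outcomes, McDiarmid's inequality \cite{McD} bounds the probability of a
deviation of $\theta kL$ from the mean, in a given direction, by
$e^{-2\theta^2k}$.

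Under $\bigotimes_jp_{x^j}$ the mean of $T$ is the number of clauses violated
by $x$. In (i) this is $0$. In (ii) it is at least
$\varepsilon n\ge\varepsilon kb/2=4\theta kL$, and fixing $y_S$ lowers the mean
by at most $\theta kL$.
\end{proof}

The main step is to pass from product distributions to arbitrary entangled
inputs.

\begin{proposition}[Accepted outcomes are spread out]\label{prop:spread}
Let the formula be unsatisfiable, let $\rho$ be any state on
$(\mathbb C^d)^{\otimes k}$, and let $P:=\mathsf A^{\otimes k}(\rho)$. The set
\[
\mathcal B:=\{y:\ y\text{ is accepted and }P(y)\ge e^{-k(h+\tau)}\}
\]
satisfies $P(\mathcal B)\le e^{-\tau^2k}$.
\end{proposition}
\begin{proof}
Suppose not, and let $Q:=P(\,\cdot\mid\mathcal B)$. Then $D(Q\|P)\le\tau^2k$
and $\Hx(Q,P)\le k(h+\tau)$. Draw $Y$ from $Q$, independently of the random
order of Remark~\ref{rem:cond}. Let $Q_t$ and $P_t$ be the conditional laws of
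coordinate $j_t$ under $Q$ and $P$, given the values $Y_{S_t}$. Put
\[
D_t:=\E\,D(Q_t\|P_t),\qquad r_t:=\E\,\|Q_t-P_t\|_1,\qquad
e_t:=\E\,H(P_t)-h .
\]
Each $P_t$ is an output of $\mathsf A$, so $e_t\ge0$ by Lemma~\ref{lem:A}. The
chain rule gives $\sum_tD_t\le\tau^2k$. Pinsker's and Jensen's inequalities
then give $\sum_tr_t\le2\tau k$. By the chain rule for the cross entropy and
\eqref{eq:lip},
\[
\sum_te_t\le\Hx(Q,P)-kh+\sum_tr_t\le3\tau k .
\]
We can therefore fix $t\le\theta k$ with $e_t+r_t\le5\tau/\theta$.

For each set $S$ of size $t$, each $y_S$ and each $j\notin S$, apply
Lemma~\ref{lem:A} to $\rho_j^{y_S}$ and call the resulting signs $x^j$. With
\eqref{eq:lip} we get
\[
\E\,\Hx(Q_t,p_{x^{j_t}})\le h+56de_t+r_t\le h+280d\tau/\theta .
\]
Moreover, $\E H(Q_s)=\E\Hx(Q_s,P_s)-D_s\ge h-r_s-D_s$ for every $s$. Let $Q'$
be the conditional law under $Q$ of all outcomes outside $S_t$, given
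$Y_{S_t}$. Since $j_t$ is uniform outside $S_t$,
\begin{align*}
\E\,D\Big(Q'\,\Big\|\bigotimes_{j\notin S_t}p_{x^j}\Big)
&=(k-t)\,\E\,\Hx(Q_t,p_{x^{j_t}})-\sum_{s=t}^{k-1}\E H(Q_s)\\
&\le280d\tau k/\theta+3\tau k<\theta^2k .
\end{align*}
On the other hand, $Q'$ produces an accepted outcome with certainty, whereas
the product law does so with probability at most $e^{-2\theta^2k}$ by
Lemma~\ref{lem:test}(ii). By data processing, the relative entropy on the left
is always at least $2\theta^2k$. This is a contradiction.
\end{proof}

\subsection{Computational complexity}

For a satisfiable formula, some input is almost always accepted and has outcome
entropy $kh$. For an unsatisfiable one, the accepted outcomes have larger
entropy. Hashing to an intermediate length separates the two cases.

\begin{proposition}[First reduction]\label{prop:red1}
There is a constant $K$ with the following property. Given $b\ge2$ and a gap
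formula with $n\ge b^K$ variables, one can compute deterministically, in time
$N^{O(1)}$, a measurement channel $\Phi$ with $n/b\le\log N\le K(n/b)\log b$.
With $\delta:=b^{-K}$, it satisfies $C(\Phi)\ge\delta\log N$ if the formula is
satisfiable, and $C(\Phi)\le N^{-\delta}$ otherwise.
\end{proposition}
\begin{proof}
We have $\tau\ge b^{-O(1)}$ and $k\ge b^{K-1}$. For large $K$ we can therefore
compute an integer $\ell$ with
\[
k(h+\tau/3)\le\ell\log2\le k(h+\tau/2),
\]
and we also have $\tau k\ge12$ and $\ell+1\le e^{\tau^2k/2}$.

Write outcomes of $\mathsf A^{\otimes k}$ as bit strings of length
$O(k\log b)$. Let $\Gamma$ be a uniformly random binary Toeplitz matrix with
$\ell$ rows. It is specified by $O(k\log b)$ bits, and
$\Pr[\Gamma y=\Gamma y']=2^{-\ell}$ for $y\ne y'$. Define a measurement
$\mathsf E$ as follows. Obtain $Y$ from $\mathsf A^{\otimes k}$ and draw
$\Gamma$. If $Y$ is accepted let $Z:=\Gamma Y$, and otherwise let $Z$ be
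uniform on $\{0,1\}^\ell$. Output $(\Gamma,Z)$. Lemma~\ref{lem:shift} gives a
channel with $k\le\log N=O(k\log b)$ and
\[
C(\Phi)=\max_\rho\ \big(\ell\log2-H(Z|\Gamma)\big).
\]
Its matrices are obtained by summing over all $y$ and $\Gamma$.

If $x$ is a satisfying assignment, use the input $\bigotimes_j\phi_{x^j}$. By
Lemma~\ref{lem:test}(i),
\[
H(Z|\Gamma)\le H(Y)+H(Z|Y,\Gamma)\le kh+\ell e^{-2\theta^2k}\le kh+1 .
\]
Thus $C(\Phi)\ge\tau k/4$.

Now let the formula be unsatisfiable and fix any input. The quantity
$\ell\log2-H(Z|\Gamma)$ is convex in the law of $Y$. We may therefore bound it
separately on three events and weight the bounds by their probabilities.
Rejected outcomes contribute $0$. Outcomes in $\mathcal B$ contribute at most
$\ell e^{-\tau^2k}$ by Proposition~\ref{prop:spread}. Suppose the remaining
outcomes have total probability $u>0$. Conditioned on them, $Y$ has collision
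probability at most $e^{-k(h+\tau)}/u$. The collision probability of $Z$,
averaged over $\Gamma$, exceeds this by at most $2^{-\ell}$. Shannon entropy
dominates collision entropy, so by Jensen's inequality these outcomes
contribute at most
\[
u\log\big(1+2^\ell e^{-k(h+\tau)}/u\big)\le e^{-\tau k/2}.
\]
Hence $C(\Phi)\le(\ell+1)e^{-\tau^2k}\le e^{-\tau^2k/2}$. Since
$\log N=O(k\log b)$, both assertions hold for large $K$.
\end{proof}

\begin{theorem}[Limits of polynomial time algorithms]\label{thm:main}
Let $g(N)\ge1/\log N$. No polynomial time algorithm distinguishes measurement
channels with
\[
C(\Phi)\ge g(N)\log N\qquad\text{from those with}\qquad C(\Phi)\le N^{-g(N)}
\]
in either of the following cases.
\begin{enumerate}
\item[(i)] Gap-ETH holds and $g(N)\to0$.
\item[(ii)] ETH holds and $g(N)\le(\log\log N)^{-a}$ for large $N$, where $a$
is a sufficiently large constant.
\end{enumerate}
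In particular, under Gap-ETH neither the classical capacity nor the Holevo
capacity can be approximated in polynomial time with additive error
$o(\log N)$, or within a factor $N^{o(1)}$.
\end{theorem}
\begin{proof}
Suppose such an algorithm exists. Together with Proposition~\ref{prop:red1} it
decides gap formulas in time $\exp(O((n/b)\log b))$, provided that $n\ge b^K$
and $g(N)\le b^{-K}$. The constant in the exponent does not depend on $b$.

In case (i), choose a constant $b$ so large that this time is
$O(2^{\sigma n})$. Both conditions hold for large $n$, because $N\to\infty$. In
case (ii), choose $b=\lceil(\log n)^{a_0+1}\rceil$. The time is then
$O(2^{n/(\log n)^{a_0}})$. As $\log\log N\ge\frac12\log n$ for large $n$, both
conditions hold if $a>K(a_0+1)$. In either case Lemma~\ref{lem:gap} is
contradicted.

An approximation as in the last sentence of the theorem would solve the
distinguishing problem for some $g(N)\to0$.
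\end{proof}

\begin{remark}[Efficiently computable bounds]
Assume Gap-ETH and let $g$ be as in (i). Every polynomial time computable upper
bound on the classical capacity takes a value at least $g(N)\log N$ on some
channel of capacity at most $N^{-g(N)}$. Every such lower bound takes a value
at most $N^{-g(N)}$ on some channel of capacity at least $g(N)\log N$.
Otherwise the bound would solve the problem of Theorem~\ref{thm:main}.
\end{remark}

\section{Running Time versus Accuracy}\label{sec:time}

Proposition~\ref{prop:red1} loses a large power of $b$ in the gap. In this
section we reduce the loss to $b^c$ for any fixed rational $c\in(\frac12,1)$.
The resulting gap is additive only: the smaller capacity need not be close to
zero.

\subsection{A heavy-tailed measurement}

For $\mu\in(0,1)$ and $x\in\{\pm1\}^b$ define, on $\mathbb C^{b+1}$,
\[
\psi_x:=\sqrt{1-\mu}\,\ket0+\sqrt{\frac\mu b}\sum_{i=1}^bx_i\ket i,\qquad
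\Pi:=\one-\ket0\bra0,\qquad
e(\rho):=\min_x\big(1-\bra{\psi_x}\rho\ket{\psi_x}\big).
\]

\begin{lemma}[Stable entropy minimization]\label{lem:B}
Let $\zeta\in(0,1)$. There is a constant $\mu\in(0,\zeta]$, the square of a
rational, such that the following holds for all large $b$. A randomized
algorithm running in time $b^{O(1)}$ produces, with probability at least
$0.99$, a measurement $\mathsf B$ on $\mathbb C^{b+1}$ with $b^{O(1)}$ outcomes
and numbers $\lambda=O(1)$ and $\gamma=\Theta(b^{-c})$ such that
$J(\rho):=H(\mathsf B(\rho))+\lambda\tr\Pi\rho$ satisfies
\begin{equation}\label{eq:B}
J(\rho)-J(\psi_x)\ge\gamma\Big(\frac{e(\rho)}\mu-\zeta\Big)
\qquad\text{for all states }\rho\text{ and all }x\in\{\pm1\}^b.
\end{equation}
The numbers $\lambda,\gamma$ and all matrix entries are rational, with a common
denominator $b^{O(1)}$. The implied constants depend only on $c$ and $\zeta$.
\end{lemma}
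\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\subsection{Penalizing violated clauses}

Take a gap formula with $n\ge b$ variables, where $b$ is a large perfect
square. Add two new variables to each clause $\mathcal C$, with signs
$s_{\mathcal Ci}=1$, and replace the clause by the equation
\[
\sum_{i\in\mathcal C}s_{\mathcal Ci}x_i=1,
\]
which has five terms on the left. If the original clause is satisfied, the new
variables can be chosen to solve the equation. Otherwise its two sides differ
by at least $2$. Add fewer than $b$ unused variables and split all variables
into $k$ blocks of size $b$. Then $n\le kb\le(w+2)n$. Put
\[
\varepsilon_1:=\frac\varepsilon{w+2},\qquad
\omega:=\frac{\varepsilon_1}{120w^2},\qquad
\zeta:=\frac{\omega\varepsilon_1}8 .
\]
For an unsatisfiable formula, every assignment misses at least
$\varepsilon_1kb$ equations by at least $2$. Apply Lemma~\ref{lem:B} with this
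$\zeta$ and assume that its algorithm succeeds. Note that
$\mu\le\varepsilon_1/(40w)$.

If variable $i$ has position $l$ in its block, let $a_i$ be the operator
$\ket0\bra l$ on that block. With $\beta:=\sqrt{\mu/b}$ define
\[
L_{\mathcal C}:=\sum_{i\in\mathcal C}s_{\mathcal Ci}a_i-\beta\one,\qquad
V:=\sum_{\mathcal C}L_{\mathcal C}^\dagger L_{\mathcal C},\qquad
A:=\lambda\sum_{j=1}^k\Pi_j+\frac{2\gamma\omega}\mu V .
\]
We have $\|A\|=O(k)$. Indeed, there are $O(kb)$ equations, and
$L_{\mathcal C}^\dagger L_{\mathcal C}\preccurlyeq
6\sum_{i\in\mathcal C}a_i^\dagger a_i+6\beta^2\one$ with
$\sum_ia_i^\dagger a_i=\sum_j\Pi_j$.

\begin{proposition}[Entropy plus energy]\label{prop:energy}
Let $F(\rho):=H(\mathsf B^{\otimes k}(\rho))+\tr A\rho$ and
$J_0:=J(\psi_{(1,\dots,1)})$. If the formula is satisfiable, then
$\min_\rho F(\rho)\le k(J_0+5\zeta\gamma)$. Otherwise
$\min_\rho F(\rho)\ge k(J_0+7\zeta\gamma)$.
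\end{proposition}
\begin{proof}
On one block, with $\ket{\hat x}:=b^{-1/2}\sum_{i=1}^bx_i\ket i$, consider
\[
R_x:=\sum_{i=1}^b(a_i-\beta x_i)^\dagger(a_i-\beta x_i)
=\Pi-\sqrt\mu\,\big(\ket0\bra{\hat x}+\ket{\hat x}\bra0\big)+\mu\one .
\]
It satisfies $0\preccurlyeq R_x\preccurlyeq3\cdot\one$ and
$\bra{\psi_x}R_x\ket{\psi_x}=2\mu(1-\sqrt{1-\mu})\le2\mu^2$. Splitting a vector
into its parts parallel and orthogonal to $\psi_x$ gives, for every state
$\sigma$ of the block,
\begin{equation}\label{eq:R}
\tr R_x\sigma\le4\mu^2+6\big(1-\bra{\psi_x}\sigma\ket{\psi_x}\big).
\end{equation}
For an assignment $x=(x^1,\dots,x^k)$ write
\begin{equation}\label{eq:split}
L_{\mathcal C}=\beta\Big(\sum_{i\in\mathcal C}s_{\mathcal Ci}x_i-1\Big)\one
+L'_{\mathcal C},\qquad
L'_{\mathcal C}:=\sum_{i\in\mathcal C}s_{\mathcal Ci}(a_i-\beta x_i).
\end{equation}
For any set $S$ of blocks, the Cauchy--Schwarz inequality gives
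\begin{equation}\label{eq:CS}
\sum_{\mathcal C\text{ avoiding }S}(L'_{\mathcal C})^\dagger L'_{\mathcal C}
\preccurlyeq5w\sum_{j\notin S}R_{x^j}.
\end{equation}

If $x$ solves all equations, take $\rho=\bigotimes_j\psi_{x^j}$. By
\eqref{eq:B} we have $J(\psi_{x^j})\le J_0+\zeta\gamma$. By \eqref{eq:split}
and \eqref{eq:CS} we have $\tr V\rho\le10w\mu^2k$. Thus
$F(\rho)\le k(J_0+\zeta\gamma+20w\mu\omega\gamma)\le k(J_0+5\zeta\gamma)$.

Now let the formula be unsatisfiable and let $\rho$ be arbitrary. In the
notation of Remark~\ref{rem:cond}, let $\bar e_t$ be the mean of
$e(\rho_{j_t}^{Y_{S_t}})$. The chain rule and \eqref{eq:B} give
\begin{equation}\label{eq:chain}
H(\mathsf B^{\otimes k}(\rho))+\lambda\sum_j\tr\Pi_j\rho
=\sum_t\E\,J\big(\rho_{j_t}^{Y_{S_t}}\big)
\ge k(J_0-\zeta\gamma)+\frac\gamma\mu\sum_t\bar e_t .
\end{equation}
Fix $t\le\varepsilon_1k/(2w)$, a set $S$ of size $t$, and outcomes $y_S$. For
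$j\notin S$ let $x^j$ attain the minimum in $e(\rho_j^{y_S})$, and choose $x^j$
arbitrarily for $j\in S$. At most $wbt$ equations meet $S$. So at least
$\varepsilon_1kb/2$ equations avoid $S$ and are missed by at least $2$. Apply
the triangle inequality for the seminorm
$X\mapsto(\tr X^\dagger X\rho^{y_S})^{1/2}$ to \eqref{eq:split}, square, and
sum. Using \eqref{eq:CS} and \eqref{eq:R}, we find
\[
2\varepsilon_1\mu k\le
2\sum_{\mathcal C\text{ avoiding }S}
\tr L_{\mathcal C}^\dagger L_{\mathcal C}\,\rho^{y_S}
+10w\sum_{j\notin S}\big(4\mu^2+6e(\rho_j^{y_S})\big).
\]
Averaging over $y_S$ and $S$, and using $40w\mu\le\varepsilon_1$, yields
\[
60wk\,\bar e_t\ge\varepsilon_1\mu k-2\tr V\rho .
\]
There are at least $\varepsilon_1k/(2w)$ such values of $t$, and all $\bar e_t$
are nonnegative. Hence
$\sum_t\bar e_t\ge\omega(\varepsilon_1\mu k-2\tr V\rho)$. Inserting this into
\eqref{eq:chain} gives
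$F(\rho)\ge k(J_0-\zeta\gamma+\omega\varepsilon_1\gamma)=k(J_0+7\zeta\gamma)$.
\end{proof}

\subsection{Computational complexity}

\begin{proposition}[Second reduction]\label{prop:red2}
There is a constant $K$, depending on $c$, with the following property. Given a
perfect square $b\ge K$ and a gap formula with $n\ge b$ variables, a randomized
algorithm computes in time $N^{O(1)}$ a rational $R$ and a measurement channel
$\Phi$ with $\log N\le K(n/b)\log b$. With probability at least $0.99$,
\[
C(\Phi)\ge R+\frac{n}{Kb^{1+c}}-K
\]
if the formula is satisfiable, and $C(\Phi)\le R$ otherwise.
\end{proposition}
\begin{proof}
Choose a positive integer $\Lambda=O(k)$ with $\|A\|\le\Lambda$, and define a
measurement as follows. With probability $\frac12$, perform
$\mathsf B^{\otimes k}$ and report the outcome. Otherwise perform the binary
measurement with success operator $(\Lambda\one+A)/(2\Lambda)$. On success,
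report one of $\lceil e^{2\Lambda}\rceil$ new symbols uniformly at random. On
failure, report one further symbol.

On input $\rho$ the outcome entropy differs from $\frac12(F(\rho)+\Lambda)$ by
at most an absolute constant. Apply Lemma~\ref{lem:shift} and
Proposition~\ref{prop:energy}. The capacities in the two cases are separated by
$\zeta\gamma k-O(1)$. To obtain $R$, evaluate $J_0$ from the matrices of
$\mathsf B$ with error at most $1/k$.
\end{proof}

\begin{theorem}[Running time versus accuracy]\label{thm:time}
Let $0<s<2$, and consider algorithms that approximate the capacity of every
measurement channel.
\begin{enumerate}
\item[(i)] Assume ETH and let $0\le t<1$. No algorithm achieves additive error
$(\log N)^t$ in time $O\big(N^{(\log N)^{s(1-t)}}\big)$.
\item[(ii)] Assume Gap-ETH. For every sufficiently small $\delta>0$, no
algorithm achieves additive error $\delta\log N$ in time
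$O\big(N^{\delta^{-s}}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $r$ with $\max(s,1)<r<2$ and a rational $c\in(\frac12,\frac1r)$. Write
$k=n/b$. The gap in Proposition~\ref{prop:red2} is $\Omega(kb^{-c})-O(1)$, and
$\log N=O(k\log b)$.

For (i), choose a square $b$ with $b=\Theta(k^{r(1-t)})$. The gap is
$\Omega(k^{1-cr(1-t)})$. Since $cr<1$, this exceeds $2(\log N)^t$ for large
$n$. The algorithm would then decide gap formulas in time
$\exp(O((k\log k)^{1+s(1-t)}))$. As $n=\Theta(k^{1+r(1-t)})$ and $r>s$, this is
$\exp(n^{1-\Omega(1)})$, contrary to Lemma~\ref{lem:gap}.

For (ii), choose a square $b=\Theta(\delta^{-r})$. For large $n$ the gap is
$\Omega(\delta^{cr}/\log(1/\delta))\cdot\log N$, which exceeds $2\delta\log N$
if $\delta$ is small. The total time is
$\exp(O(n\,\delta^{r-s}\log(1/\delta)))$. For small $\delta$ this is
$O(2^{\sigma n})$, again contrary to Lemma~\ref{lem:gap}.
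\end{proof}

\begin{remark}[Regularity does not help]
The method of \cite{SSMR} uses a positive lower bound on the eigenvalues of all
outputs. Theorems~\ref{thm:main} and~\ref{thm:time} remain true, under the same
hypotheses, if every outcome has probability at least $1/(2M)$ on every input.
To see this, replace the output by a uniform symbol with probability $\frac12$.
A receiver who is told about the replacement has capacity $C(\Phi)/2$, and
withholding this bit costs at most $\log2$. Only the constants in the two
reductions change.
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

Under Gap-ETH, no polynomial time algorithm approximates the classical capacity
of a quantum channel with an error that is sublinear in the number of input
qubits. This holds for measurement channels, whose capacity has a single-letter
formula. Polynomial time methods with such an error, like those of \cite{SSMR},
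must therefore be confined to special families.

Two stronger statements are not proved here. First, the lower bound of
Theorem~\ref{thm:time} for constant error is quasi-polynomial. We do not know
whether constant error is $\mathsf{NP}$-hard, or whether it requires time
exponential in $N$. Second, our results do not exclude a polynomial time
algorithm with error $\delta\log N$ for each fixed $\delta$. They show, under
Gap-ETH, that its exponent would have to grow almost quadratically in
$1/\delta$. The restriction $s<2$ comes from the factor $1-2c$ in
\eqref{eq:mellin}, so a larger exponent would need a different construction.

\appendix

\section{Proof of Lemma~\ref{lem:A}}\label{app:A}

Let $R:=\operatorname{Re}\rho$, $s_{ij}:=R_{ij}^2$, $s_0:=d^{-2}$ and
$q:=\sum_iR_{ii}^2$. Define
\[
\Delta:=\sum_{i\ne j}(s_0-s_{ij})=(1-\tr R^2)+(q-1/d).
\]
Both brackets are nonnegative, and $\Delta\le1$. The power series of the binary
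entropy gives
\[
H(\mathsf A(\rho))=\log m-\frac1m\sum_{i\ne j}f(s_{ij}),\qquad
f(s):=\sum_{v\ge1}\frac{s^v}{2v(2v-1)} .
\]
On $[0,\frac14]$ we have $f'\ge\frac12$ and
$f''(s)\le\frac16+\frac{s}{4(1-s)}\le\frac14$. From $s_{ij}\le R_{ii}R_{jj}$ we
get $\sum_{i\ne j}s_{ij}^2\le q^2-d^{-3}$, and therefore
\[
\sum_{i\ne j}(s_{ij}-s_0)^2\le q^2-d^{-2}+2d^{-2}\Delta
\le(1+d^{-1}+2d^{-2})\Delta\le2\Delta .
\]
Taylor's theorem at $s_0$ now shows that
\begin{equation}\label{eq:A1}
H(\mathsf A(\rho))-h=\frac1m\sum_{i\ne j}\big(f(s_0)-f(s_{ij})\big)
\ge\frac1m\Big(\frac\Delta2-\frac{2\Delta}8\Big)=\frac\Delta{4m}\ge0 .
\end{equation}

Let $u$ be a real unit eigenvector for the largest eigenvalue of $R$, with
$u_0\ge0$. This eigenvalue is at least $\tr R^2\ge1-\Delta$. So the squared
Frobenius norm of $R-uu^\top$ is at most $2\Delta^2$. Together with
$\sum_i(R_{ii}-1/d)^2\le\Delta$, this gives
$\sum_i(u_i^2-1/d)^2\le6\Delta$. Let $x_i$ be the sign of $u_i$, taken to be
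$1$ if $u_i=0$. Then
\[
|u-\phi_x|^2=\sum_i\big(|u_i|-d^{-1/2}\big)^2
\le d\sum_i(u_i^2-1/d)^2\le6d\Delta .
\]
It follows that
$\bra{\phi_x}\rho\ket{\phi_x}\ge(1-\Delta)\langle u,\phi_x\rangle^2
\ge1-7d\Delta$.

Finally, up to a term that does not depend on $\rho$, the cross entropy
$\Hx(\mathsf A(\rho),p_x)$ equals
$-m^{-1}\operatorname{artanh}(1/d)\sum_{i\ne j}R_{ij}x_ix_j$. At $\rho=\phi_x$
it equals $h$. Hence
\[
\Hx(\mathsf A(\rho),p_x)-h
=\frac{d\operatorname{artanh}(1/d)}m\big(1-\bra{\phi_x}\rho\ket{\phi_x}\big)
\le\frac{14d\Delta}m .
\]
Comparison with \eqref{eq:A1} completes the proof.\qed

\section{Proof of Lemma~\ref{lem:B}}\label{app:B}

We first treat a measurement with continuous outcomes $a\in\mathbb R^b$ and
then discretize it. Put $\hat a:=(1,a)$ and
$f_\rho(a):=\hat a^\top\rho\,\hat a$, which depends only on
$\operatorname{Re}\rho$. If a law $\nu$ has mean zero and identity covariance,
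then $f_\rho$ is a probability density with respect to $\nu$.

Let $Z,Z_i$ be standard Gaussians. Let $W,W_i$ have the Pareto law
$\Pr[W>y]=(y_0/y)^{1+c}$ for $y\ge y_0:=c/(1+c)$, so that $\E W=1$ and
$\E W^{3/2}<\infty$. All these variables are independent. Let $\nu_0$ be the
law of $(Z_i)_{i\le b}$ and $\nu_1$ the law of $(\sqrt{W_i}\,Z_i)_{i\le b}$.
Define
\[
I_j(\rho):=\E_{\nu_j}[f_\rho\log f_\rho]\ge0\quad(j=0,1),\qquad
\eta(y):=y^2\log y^2,\qquad G(s):=\E\,\eta(1+\sqrt s\,Z).
\]
As in \cite{ENT}, using Gaussian mixtures reduces weighted sums to a function
of one variable.

\begin{claim}\label{cl:G}
The function $G$ is twice continuously differentiable on $[0,\infty)$. It
satisfies $|G''(s)|=O(1/(1+s))$, $G''(s)<1/(1+s)$ and, with $\mathrm B$ the
beta function,
\begin{equation}\label{eq:mellin}
\int_0^\infty G''(s)\,s^{-c}\,ds
=2^{c-1}\,\mathrm B(1-c,\tfrac12)\,\Gamma(c)\,(1-2c)<0 .
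\end{equation}
\end{claim}
\begin{proof}
Let $s>0$. Gaussian integration by parts and the identity
$\log y^2=\int_0^\infty(e^{-t}-e^{-ty^2})\,dt/t$ give
\[
G'(s)=3+\E\log(1+\sqrt sZ)^2
=3+\int_0^\infty\Big(e^{-t}-\frac{e^{-t/(1+2ts)}}{\sqrt{1+2ts}}\Big)\frac{dt}t .
\]
Differentiate, substitute $r=t/(1+2ts)$, and then substitute
$r=r(y):=y-sy^2/2$. This yields
\begin{equation}\label{eq:G2}
G''(s)=\int_0^{1/(2s)}\frac{(1-2r)e^{-r}}{\sqrt{1-2rs}}\,dr
=\int_0^{1/s}(1-2r(y))\,e^{-r(y)}\,dy .
\end{equation}
On $[0,1/s]$ we have $y/2\le r(y)\le y$. This gives the bound on $|G''|$ and,
by dominated convergence, continuity at $0$ with $G''(0)=-1$. The derivative of
$(y-1/s)e^{-r(y)}$ is $(1+1/s-2r(y))e^{-r(y)}$, so
\[
sG''(s)=1-\int_0^{1/s}e^{-r(y)}\,dy\le e^{-1/s}<\frac s{1+s}.
\]
For \eqref{eq:mellin}, use the first integral in \eqref{eq:G2} and integrate
over $s$ first. The result is
$\mathrm B(1-c,\frac12)\int_0^\infty(1-2r)e^{-r}(2r)^{c-1}dr$.
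\end{proof}

\begin{claim}\label{cl:I}
Let $\psi=(\alpha,v)\in\mathbb R\times\mathbb R^b$ be a unit vector and
$u:=|v|^2$. There are constants $K_0,\kappa>0$, depending only on $c$, such
that
\begin{enumerate}
\item[(i)] $I_0(\psi)=U(u)$ for a fixed continuous function $U$ on $[0,1]$,
whose second derivative is continuous and negative on $[0,1)$;
\item[(ii)] $I_1(\psi)\le K_0$;
\item[(iii)] $I_1(\psi)=U(u)-(1+o(1))\,\kappa\sum_i|v_i|^{2+2c}$ as $u\to0$,
uniformly in $b$ and $v$.
\end{enumerate}
\end{claim}
\begin{proof}
The function $U(u):=\E\,\eta(\sqrt{1-u}+\sqrt u\,Z)$ is continuous. For $u<1$
put $t_i:=v_i^2/\alpha^2$ and $s:=\sum_it_i=u/(1-u)$. Factoring out $\alpha$
and conditioning on the $W_i$ gives
\[
U(u)=(1-u)G(s)+\log(1-u),\qquad
I_1(\psi)=(1-u)\,\E\,G\Big(\sum_it_iW_i\Big)+\log(1-u).
\]
Hence $U''(u)=(1+s)^3\big(G''(s)-\frac1{1+s}\big)<0$, which proves (i). For
(ii), Jensen's inequality gives $I_1(\psi)\le2\log\E_{\nu_1}f_\psi^{3/2}$. This
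is bounded, because $\E(\sum_iv_i^2W_i)^{3/2}\le\E W^{3/2}$.

For (iii) we use Lindeberg's replacement method. Since $\E W=1$, Taylor's
formula shows that for $B\ge0$ and $t>0$,
\[
\E\,G(B+tW)-G(B+t)
=\int_0^\infty G''(B+y)\big[\E(tW-y)_+-(t-y)_+\big]\,dy .
\]
For $y\ge t$ the bracket equals $k_0t^{1+c}y^{-c}$, where $k_0:=y_0^{1+c}/c$.
For $y<t$ it lies in $[0,t]$. So the right side is $t^{1+c}\Psi(B)+O(t^2)$
uniformly in $B$, where
\[
\Psi(B):=k_0\int_0^\infty G''(B+y)\,y^{-c}\,dy .
\]
By Claim~\ref{cl:G}, $\Psi$ is bounded and continuous, and $\kappa:=-\Psi(0)$
is positive. Now replace the $W_i$ by $1$, one at a time. In step $i$ we have
$B=\sum_{j<i}t_jW_j+\sum_{j>i}t_j$, which is independent of $W_i$ and has mean
at most $s$. By Markov's inequality, $\E\Psi(B)=-\kappa+o(1)$ uniformly as
$s\to0$. Also $t_i^2\le s^{1-c}t_i^{1+c}$. Summing over $i$ proves (iii).
\end{proof}

We now fix the constants. Let $\zeta_1:=\zeta/5000$. Choose a rational square
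$\mu\in(0,\zeta_1]$ such that the term $o(1)$ in Claim~\ref{cl:I}(iii) has
absolute value at most $\zeta_1$ for $u\le2\mu$. Put $\lambda_0:=U'(\mu)$ and
$\Sigma_0:=U(\mu)-\lambda_0\mu$. By Claim~\ref{cl:I}(i) there is a $c_1>0$ with
\[
U(u)-\lambda_0u\le\Sigma_0-c_1(u-\mu)^2\qquad\text{for all }u\in[0,1].
\]
Choose a rational $\vartheta\in(0,\frac12]$ with $\vartheta\kappa\le1$ and
$\vartheta(K_0+2\kappa/\mu)\le c_1\zeta_1^2\mu^2$. Define
\[
\nu:=(1-\vartheta)\nu_0+\vartheta\nu_1,\qquad
\Sigma(\rho):=\E_\nu[f_\rho\log f_\rho]-\lambda_0\tr\Pi\rho,\qquad
\gamma_1:=\vartheta\kappa\mu^{1+c}b^{-c}\le\mu .
\]

\begin{claim}\label{cl:stab}
For all states $\rho$ and all $x\in\{\pm1\}^b$,
\[
\Sigma(\psi_x)-\Sigma(\rho)
\ge\gamma_1\Big(\frac{e(\rho)}{100\mu}-8\zeta_1\Big).
\]
\end{claim}
\begin{proof}
Claim~\ref{cl:I}(iii) gives $\Sigma(\psi_x)\ge\Sigma_0-(1+\zeta_1)\gamma_1$. It
remains to bound $\Sigma(\rho)$ from above.

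First let $\psi=(\alpha,v)$ be a real unit vector with $\alpha\ge0$, and let
$x$ be a sign pattern of $v$. We show that
\begin{equation}\label{eq:pure}
\Sigma(\psi)\le\Sigma_0-(1-7\zeta_1)\gamma_1
-\frac{\gamma_1}{4\mu}|\psi-\psi_x|^2 .
\end{equation}
If $|u-\mu|>\zeta_1\mu$, then
$\Sigma(\psi)\le\Sigma_0-c_1\zeta_1^2\mu^2+\vartheta K_0
\le\Sigma_0-2\gamma_1/\mu$. This suffices, as $|\psi-\psi_x|\le2$.

Otherwise write $v=\sqrt{u/b}\;y$, so that $b^{-1}\sum_iy_i^2=1$, and let
$\Delta:=b^{-1}\sum_i(|y_i|-1)^2\le2$. The power mean inequality and the
identity $z^3-\frac32z^2+\frac12=(z-1)^2(z+\frac12)$ give
\[
b^{-1}\sum_i|y_i|^{2+2c}\ge b^{-1}\sum_i|y_i|^3\ge1+\Delta/2 .
\]
By Claim~\ref{cl:I}(iii),
\[
\Sigma(\psi)\le\Sigma_0-\gamma_1(1-\zeta_1)^3(1+\Delta/2)
\le\Sigma_0-\gamma_1(1+\Delta/2-6\zeta_1).
\]
Moreover,
$|\psi-\psi_x|^2\le\zeta_1^2\mu^2+\mu(\zeta_1+\sqrt\Delta)^2
\le\mu(3\zeta_1+2\Delta)$. This proves \eqref{eq:pure}.

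For a general state write
$\operatorname{Re}\rho=\sum_lp_l\psi_l\psi_l^\top$, where the
$\psi_l=(\alpha_l,v_l)$ are real unit vectors with $\alpha_l\ge0$ and sign
patterns $x(l)$. Put
\[
d_l:=|\psi_l-\psi_{x(l)}|,\qquad r(\alpha,v):=\alpha v,\qquad
g_l:=\Big|r(\psi_l)-\sum_{l'}p_{l'}r(\psi_{l'})\Big| .
\]
For every unit vector $z\in\mathbb R^b$ we have
$\E_{\nu_0}[f_{\psi_l}\operatorname{sign}\langle a,z\rangle]
=2\sqrt{2/\pi}\,\langle r(\psi_l),z\rangle$. Pinsker's inequality therefore
gives $D(f_{\psi_l}\nu_0\|f_\rho\nu_0)\ge g_l^2$. Consequently,
\begin{equation}\label{eq:jensen}
\sum_lp_l\Sigma(\psi_l)-\Sigma(\rho)
\ge(1-\vartheta)\sum_lp_lD(f_{\psi_l}\nu_0\|f_\rho\nu_0)
\ge\frac12\sum_lp_lg_l^2 .
\end{equation}
Since $r(\psi)$ is a block of $\psi\psi^\top$, the map $r$ is $1$-Lipschitz on
unit vectors. Also $|\psi_x-\psi_{x'}|\le\sqrt2\,|r(\psi_x)-r(\psi_{x'})|$.
Thus
\[
|\psi_l-\psi_{x(l')}|\le d_l+\sqrt2\,(d_l+g_l+g_{l'}+d_{l'}).
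\]
By the inequalities of Minkowski and Cauchy--Schwarz,
\[
e(\rho)\le\sum_{l,l'}p_lp_{l'}|\psi_l-\psi_{x(l')}|^2
\le25\sum_lp_l(d_l^2+g_l^2).
\]
Combine this with \eqref{eq:pure}, \eqref{eq:jensen} and $\gamma_1\le\mu$ to
get $\Sigma(\rho)\le\Sigma_0-(1-7\zeta_1)\gamma_1-\gamma_1e(\rho)/(100\mu)$.
\end{proof}

It remains to discretize. Let $b$ be large, $T:=b^8$ and $M_0:=b^{60}$. Draw
$a$ from $\nu$. If $|\hat a|>T$ put $z:=0$. Otherwise obtain $z$ by rounding
the coordinates of $\hat a$ towards zero to multiples of $T^{-3}$. Take $M_0$
independent copies $z_1,\dots,z_{M_0}$. They can be generated in time
$b^{O(1)}$ up to negligible statistical error. Put
$f_l(\rho):=z_l^\top\rho z_l$.

\begin{claim}\label{cl:sample}
With probability $1-o(1)$ as $b\to\infty$, all states $\rho$ satisfy
\[
\Big|\frac1{M_0}\sum_lf_l(\rho)-1\Big|\le b^{-2},\qquad
\Big|\frac1{M_0}\sum_lf_l(\rho)\log f_l(\rho)
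-\E_\nu[f_\rho\log f_\rho]\Big|\le b^{-2}.
\]
\end{claim}
\begin{proof}
Let $\varphi(y)$ be $y$ or $y\log y$. On the event $|\hat a|>T$ we have
$|\varphi(f_\rho)|=O(|\hat a|^3T^{-1/2})$. Since
$\E_\nu|\hat a|^3=O(b^{3/2})$, truncation changes $\E\varphi(f_\rho)$ by
$O(b^{-5/2})$. For $y,y'\in[0,T^2]$ with $|y-y'|\le1$ we have
$|\varphi(y)-\varphi(y')|=O(|y-y'|^{1/2}\log T)$. So the effect of rounding is
$o(b^{-2})$, and so is the effect of moving $\rho$ by $T^{-3}$ in trace norm.

The states have a $T^{-3}$-net of size $\exp(O(b^2\log b))$. At each of its
points, $|\varphi(f_l)|\le T^3$. Hoeffding's inequality bounds the probability
that the average deviates from its mean by $b^{-2}/2$ by $\exp(-\Omega(b^8))$.
A union bound proves the claim.
\end{proof}

Let $M_1:=(1+b^{-2})M_0$. Define $\mathsf B$ by the operators
$B_l:=z_lz_l^\top/M_1$ for $1\le l\le M_0$ and $B_0:=\one-\sum_{l\ge1}B_l$. By
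Claim~\ref{cl:sample}, $0\preccurlyeq B_0\preccurlyeq2b^{-2}\one$. Since
$\E_\nu[f_\rho\log f_\rho]$ is bounded by Claim~\ref{cl:I} and convexity, we
also have
\[
H(\mathsf B(\rho))=\log M_1-\E_\nu[f_\rho\log f_\rho]+O(b^{-2}\log b).
\]
Numerical integration gives, in time $b^{O(1)}$, a rational $\lambda$ with
$|\lambda-\lambda_0|\le1/b$. Then $J(\rho)=\log M_1-\Sigma(\rho)+O(1/b)$
uniformly in $\rho$. Choose a rational $\gamma\in[\gamma_1/200,\gamma_1/100]$.
Both $\lambda$ and $\gamma$ can be taken to be multiples of $b^{-2}$.
Claim~\ref{cl:stab} yields
\[
J(\rho)-J(\psi_x)\ge\gamma\,e(\rho)/\mu-1600\zeta_1\gamma-O(1/b).
\]
As $c<1$, this implies \eqref{eq:B} for all large $b$.\qed

\end{document}
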